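# Minimal Tensor Decomposition in Polynomial Time when the Rank is Linear in the Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric tensor of order $d$ which is a sum of $m\le d/2$ powers of linear forms has only one such decomposition, and this decomposition can be found efficiently. Beyond that range, minimal decompositions may come in continuous families, and the known worst-case algorithms take time exponential in a power of $m$.

We show that the complexity is governed by the ratio $\rho\approx m/d$, with no genericity, separation or uniqueness assumption. A minimal decomposition with positive weights, or a quadrature rule with the fewest nodes, can be computed in time $2^{\mathrm{poly}(\rho)}\,\mathrm{poly}(n,d)$. The complex Waring rank and a minimal decomposition can be computed in time $d^{\mathrm{poly}(\rho)}\,\mathrm{poly}(n)$. Both problems are thus solvable in randomised polynomial time for $m\le Cd$, whatever the constant $C$. Both are NP-hard for $m\le d^{1+\varepsilon}$. Without positivity, the exponent of $d$ has to grow with $\rho$, under standard complexity assumptions.

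## 1 Introduction

**What is a minimal decomposition?** We regard a symmetric tensor of order $d$ as a form $T$ of degree $d$ in $X=(X_0,\dots,X_n)$. A *decomposition* is an identity
$$T=\sum_{i=1}^m\lambda_i\langle a_i,X\rangle^d .$$
The least possible $m$ over $\mathbb C$ is the *Waring rank* $\operatorname{rk}T$. If $d$ is even and we ask for real $a_i$ and $\lambda_i>0$, we get the *positive rank* $\operatorname{rk}_+T$. The affine version of the positive problem is *moment decomposition*: given the moments up to degree $d$ of a measure on $\mathbb R^n$, find a positive measure with these moments and as few atoms as possible.

**The identifiable range.** For $d\ge 2m$ the decomposition is unique. Taveira Blomenhofer [TB18] recovers it, for positive weights, by optimising over sums of squares which concentrate on one component. For $d>2m$, Kayal [Kay12] finds it in randomised polynomial time.

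Uniqueness ends immediately afterwards. The form $(X_0^2+X_1^2)^{d/2}$ has rank $d/2+1$ and a circle of minimal decompositions. The form $X_0^{d-1}X_1$ has rank $d$, and its minimal decompositions form a family of dimension $d-1$. In more variables such families occur on curves which are not given to us and need not be determined by $T$.

**Generating the missing moments.** It is suggested in [TB18] that decomposition gets easier as $d$ grows relative to $m$. The main question left open there is whether, and for which tensors, one can first generate higher moments and then decompose.

We give a worst-case answer. All dependencies among the components lie on a curve whose degree is polynomial in $m/d$. It follows that the information missing from $T$ can be expressed by $\mathrm{poly}(m/d)$ numbers, even when the decompositions form a family of much larger dimension. We find these numbers by exact algebraic methods rather than by a sums of squares programme.

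## 2 Overview

### 2.1 Outline of this Paper

Section 3 constructs the curve and reduces the number of variables to $O(m/d)$. Section 4 treats positive weights, and Section 5 treats complex weights. Section 6 shows that the form of both running times is necessary.

### 2.2 Results and Related Work

The input consists of integers $m\ge1$ and $d\ge2$, and a black box evaluating $T$. We assume that $T$ has integer coefficients of at most $b$ bits. Throughout,
$$\rho:=\lceil m/d\rceil+1 .$$
Components are algebraic in general. We output a number field $K$, a monic $P\in K[\xi]$, and polynomials $\lambda\in K[\xi]$, $a\in K[\xi]^{n+1}$ with
$$T=\sum_{P(\xi)=0}\lambda(\xi)\langle a(\xi),X\rangle^d. \tag{1}$$
Running times count bit operations. The algorithms are randomised and correct with probability at least $2/3$.

**Theorem 2.1 (Positive weights).** *In time $2^{\rho^{O(1)}}(ndb)^{O(1)}$ one can decide whether the moments up to degree $d$ encoded by $T$ belong to a positive measure on $\mathbb R^n$ with at most $m$ atoms. If they do, one can compute such a measure with the least number of atoms. For even $d$, the same holds for deciding $\operatorname{rk}_+T\le m$ and computing a minimal positive decomposition.*

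**Theorem 2.2 (Complex weights).** *In time $d^{\rho^{O(1)}}(nb)^{O(1)}$ one can decide whether $\operatorname{rk}T\le m$ and, if so, compute a minimal decomposition.*

**Theorem 2.3 (Lower bounds).** *The following hold for explicitly given tensors.*

*(a) For every $\varepsilon>0$, deciding $\operatorname{rk}T\le m$ is NP-hard on instances with $m\le d^{1+\varepsilon}$, and so is deciding $\operatorname{rk}_+T\le m$. Under the exponential time hypothesis (ETH), neither can be done in time $2^{\rho^{o(1)}}(ndb)^{O(1)}$.*

*(b) Deciding $\operatorname{rk}T\le m$ is W[1]-hard in the parameter $\rho$. Under ETH it cannot be done in time $f(\rho)(ndb)^{o(\sqrt\rho)}$ for any computable $f$.*

For randomised algorithms, ETH is to be read in its randomised form. The positive problem is therefore fixed-parameter tractable in $m/d$, while the complex problem presumably is not.

To our knowledge, polynomial time for arbitrary tensors and unbounded $n$ was known only in the identifiable range, or for very small rank. Bhargava, Saraf and Volkovich [BSV21] treat constant rank. For tensors that need not be symmetric, Peleg, Shpilka and Volk [PSV24] treat slowly growing rank and ask where intractability begins. Bhargava and Shringi [BS25] reach time $2^{m^{O(1)}}\mathrm{poly}(n,d)$ in that setting. The algorithms of [ST26, KST26] handle powers of more general polynomials, but need a large exponent or a small rank. The extension methods of [BCMT10, BT20] apply to every tensor, but solve polynomial systems with no comparable bound on the number of unknowns.

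Several of our tools have predecessors.

- Slow growth of a Hilbert function forces points onto curves, by work of Bigatti, Geramita and Migliore [BGM94]. For uses of this principle with tensors, see [BB12, AC20]. We prove the version we need from the linear Kneser theorem and Kronecker's parametrisation. The case $j=1$ of Lemma 3.1 also follows from [LP23].
- The node count in Proposition 4.1 is a variant of the Gaussian quadrature on curves of Riener and Schweighofer [RS18].
- Lemma 4.2 is the commuting extension principle of Degani, Schiff and Tannor [DST05].
- Step 3 of Algorithm 2 is the error locator for algebraic geometry codes [SV90]. On a line it is Sylvester's method.
- The case $s=0$ of the formula in Proposition 6.1 is due to [CCC+18].

## 3 Preliminaries

**Notation.** We write $\mathcal P_j$ for the polynomials of degree at most $j$ in $x_1,\dots,x_n$, and we identify a point $z$ with the vector $(1,z)$. The tensor $T$ encodes a functional $\Lambda$ on $\mathcal P_d$ through
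$$T(u)=\Lambda\big((u_0+u_1x_1+\dots+u_nx_n)^d\big).$$
Then $T=\sum\lambda_z\langle z,X\rangle^d$ means that $\Lambda(G)=\sum\lambda_zG(z)$ for all $G\in\mathcal P_d$. In homogeneous terms, $T$ pairs with forms $G$ of degree $d$, and $\langle a,X\rangle^d$ pairs to $G(a)$.

We treat two kinds of decomposition in parallel. *Complex decompositions* have arbitrary vectors and weights. *Quadrature rules* have points in $\mathbb R^n$ and positive weights. Minimality always refers to the kind at hand. Every partial sum of a minimal decomposition is minimal.

Random vectors have independent integer entries with polynomially many bits. All our claims "with high probability" are instances of the Schwartz–Zippel lemma.

We use two published results besides the Riemann–Roch theorem.

**Fact A** ([BPR06, Chapter 13]). Consider $s$ polynomial equations and inequalities of degree at most $D\ge2$ in $\nu$ real unknowns, with $b$-bit coefficients. In time $(sD)^{O(\nu)}b^{O(1)}$ one can decide solvability and find a solution, if there is one, in a number field of degree $D^{O(\nu)}$. Complex unknowns are handled through their real and imaginary parts.

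**Fact B** ([MZ15, Lemmas 2.7 and 2.10, Theorem 3.3]). Let $Z$ be finite. For a subspace $V\subseteq\mathbb C^Z$, put $\operatorname{St}V=\{f: fV\subseteq V\}$. This algebra is spanned by the indicator functions of the blocks of a partition of $Z$. The restriction of $V$ to a block has only constants in its stabiliser. For nonzero subspaces $U,V$,
$$\dim UV\ge\dim U+\dim V-\dim\operatorname{St}(UV).$$

### 3.1 Dependencies Lie on a Curve

For a finite set $Z$, let $h_Z(j)=\dim\mathcal P_j|_Z$. Call $z\in Z$ *separated in degree $t$* if some $G\in\mathcal P_t$ vanishes on $Z\setminus\{z\}$ but not at $z$. The remaining points form $\operatorname{core}_t Z$.

Equivalently, the core is the union of the supports of all linear dependencies among the forms $\langle z,X\rangle^t$. It shrinks as $t$ grows. These notions do not depend on the affine chart.

**Lemma 3.1.** *For all $j,t\ge1$ we have $h_{\operatorname{core}_tZ}(j)\le4j|Z|/t$.*

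*Proof.* We may assume $j\le t$. Partition $Z$ according to $\operatorname{St}(\mathcal P_t|_Z)$. A block with one point consists of a separated point, so the core lies in the larger blocks.

Let $Y$ be such a block. For $i\le t$, the stabiliser of $\mathcal P_i|_Y$ is contained in that of $\mathcal P_t|_Y$, so it consists of constants. Repeated use of Fact B gives
$$|Y|\ge\lfloor t/j\rfloor\,(h_Y(j)-1).$$
Since $h_Y(j)\ge2$ and $\lfloor t/j\rfloor\ge t/(2j)$, we get $h_Y(j)\le4j|Y|/t$. Now sum over the blocks. ∎

For the rest of this subsection, let $d\ge4$ and $t=\lfloor d/4\rfloor$. Let $Z\subset\mathbb C^N$, $N\ge2$, have at most $m$ points.

**Lemma 3.2.** *There is a reduced curve $\Gamma\supseteq\operatorname{core}_tZ$ of degree $e=O(\rho^4)$ such that every point of $Z\cap\Gamma$ is a smooth point of some irreducible component. If $Z$ is real, that component can be taken to be defined over $\mathbb R$.*

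*Proof.* Put $Y=\operatorname{core}_tZ$ and $r=64\rho$. Lemma 3.1 gives $h_Y(r)\le32\rho r<\binom{r+2}2$. Let $x$ be a linear form which is injective on $Z$, and let $v=(v_1,\dots,v_N)$ be indeterminates. Counting dimensions over $\mathbb C(v)$, we find a nonzero $p\in\mathbb C[v][x,y]$, of degree at most $r$ in $(x,y)$, with
$$p\big(v;\,x(z),\langle v,z\rangle\big)=0\qquad(z\in Y). \tag{2}$$

Take $p$ squarefree. Delete its factors which do not involve $y$, and set aside the at most $r$ points at which they vanish. Now $p$ and $\partial_yp$ are coprime over $\mathbb C(v)$. By Bézout's theorem, $\partial_yp$ vanishes at no more than $r(r-1)$ of the remaining points. Set those aside too.

For every other point, differentiating (2) with respect to $v_i$ gives
$$z_i=-\frac{\partial_{v_i}p}{\partial_yp}\big(v;\,x(z),\langle v,z\rangle\big).$$
Specialise $v$ so that these denominators stay nonzero. The points then lie in the image of a plane curve of degree at most $r$ under a rational map of degree at most $r$. The closure of this image consists of a curve of degree at most $r^2$ and at most $r$ points.

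Add a line through each of these points and through each point set aside. If $Z$ is real, add the complex conjugate curve as well. The result has degree $O(r^2)$, and hence $O(r^4)$ singular points. Through each singular point that belongs to $Z$, add a line containing no other point of $Z$, real if $Z$ is real.

All other points of $Z$ on the curve are smooth points of it. In the real case, the unique component through such a point is invariant under conjugation. ∎

We fix notation for this curve. Its components are $\Gamma_1,\dots,\Gamma_q$, of degrees $e_j$. Let $C_j$ be the smooth projective model of $\Gamma_j$, of genus $g_j\le e_j^2$. Let $H_j$ be the pull-back of the hyperplane at infinity, a divisor of degree $e_j$. Riemann–Roch spaces are written $L(D)$.

Partition $Z\cap\Gamma$ into sets $Z_j$ of smooth points of $\Gamma_j$ as in the lemma. We regard $Z_j$ as a reduced divisor on $C_j$, disjoint from $H_j$.

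Two general linear forms $x,y$ map $\Gamma$ birationally onto a plane curve $p_1\cdots p_q=0$ of degree $e$. They map no point of $Z\setminus\Gamma$ onto that curve. Thus
$$W:=(p_1\cdots p_q)(x,y)\in\mathcal P_e$$
vanishes on $\Gamma$ and nowhere on $Z\setminus\Gamma$.

**Lemma 3.3.** *Let $s\ge e+t$.*

*(a) The image of $\mathcal P_s$ in $\bigoplus_jL(sH_j)$ has codimension at most $2e^2$.*

*(b) The values of an element of $\mathcal P_s$ on $Z\setminus\Gamma$ can be changed arbitrarily without changing its restriction to $\Gamma$.*

*Proof.* The direct sum has dimension at most $es+e$. The polynomials in $x,y$ alone span a subspace of dimension $\binom{s+2}2-\binom{s-e+2}2\ge es-e^2$. This gives (a).

The points of $Z\setminus\Gamma$ are separated in degree $t$. For (b) it therefore suffices to add an element of $W\mathcal P_t$. ∎

### 3.2 Reduction to Few Variables

Suppose that $T$ has a decomposition with at most $m$ terms, and fix a minimal one, supported on $Z$.

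For the two tensor problems we first change coordinates, so that the zeroth coordinate of a vector $a$ becomes $\langle a,w\rangle$ for a random $w$. This is the generation of lower degree "fake moments" from [TB18, §4.2]. With high probability all vectors of $Z$ can then be scaled to the form $(1,z)$. For even $d$ the scaling preserves positivity of the weights. So the tensor statement of Theorem 2.1 follows from the statement on quadrature rules.

Let $N=16\rho$ and $\pi(a_0,z)=(a_0,Rz)$, where $R$ is a random $N\times n$ matrix. With high probability,

> $(\ast)$ $\pi$ preserves the linear independence of any $N+1$ or fewer vectors of $Z$.

The projected tensor $(\pi T)(u)=T(\pi^{\mathsf T}u)$ is again available as a black box.

**Proposition 3.4.** *Under $(\ast)$, every minimal decomposition of $\pi T$ is the image of a minimal decomposition of $T$ with the same number of terms. The latter can be computed from the former in randomised polynomial time.*

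*Proof.* We first record a property of any minimal decomposition $S=\sum\lambda_a\langle a,X\rangle^d$ and any linear form $\ell$:
$$\sum\lambda_a\ell(a)\langle a,X\rangle^{d-1}=0\quad\Longrightarrow\quad\ell(a)=0\text{ for all }a. \tag{3}$$
For quadrature rules, the hypothesis gives $\sum\lambda_a|\ell(a)|^2=0$. In the complex case it says that $S\in\operatorname{Sym}^d(\ker\ell)$. If $\ell(a)\ne0$, projecting onto $\ker\ell$ along $a$ fixes $S$ and removes a term. This proves (3).

*Existence.* Let $Z'$ support a minimal decomposition of $\pi T$, so that $|Z'|\le|Z|$. Let $U$ be the linear span of $\operatorname{core}_{d-1}(\pi Z\cup Z')$. Lemma 3.1 gives $\dim U\le8m/(d-1)\le N$. The difference of the two decompositions of $\pi T$ is a dependency, so their terms outside $U$ coincide.

Let $T_U$ be the sum of the terms of $Z$ which $\pi$ maps into $U$, and let $\tilde U$ be the span of their vectors. By $(\ast)$, $\dim\tilde U\le N$ and $\pi$ is injective on $\tilde U$.

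The terms of $Z'$ in $U$ form a minimal decomposition of $\pi T_U$. By (3), their vectors lie in $\pi\tilde U$. Lift them to $\tilde U$ and add the other terms of $Z$. This is a decomposition of $T$, of the same kind, with $|Z'|$ terms.

*Computation.* The lifts $a_z$ of the points $z\in Z'$ satisfy two linear conditions:

1. $\sum_{z}\lambda_z\langle z,u\rangle^{d-1}a_z=\frac1d(\nabla T)(\pi^{\mathsf T}u)$ for all $u$.
2. On $\operatorname{core}_{d-1}Z'$, the map $z\mapsto a_z$ is the restriction of a linear map.

These conditions determine the $a_z$. Indeed, consider one coordinate of the difference of two solutions. By the first condition it vanishes off the core. On the core it is a linear form, and (3), applied to the partial sum over the core, shows that it vanishes there too.

It suffices to impose the first condition at $m$ random points $u$, since the functions $\langle z,u\rangle^{d-1}$ then span $\mathcal P_{d-1}|_{Z'}$ with high probability. Gradients are obtained by interpolation.

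In the representation (1), functions on $Z'$ are elements of $K[\xi]/(P)$ and sums over $Z'$ are traces. The core is found from the greatest common divisor of $P$ and the dependencies. Hence the whole computation is linear algebra over $K$. ∎

From now on we work in $N=16\rho$ affine variables. We also assume that a decomposition with at most $m$ terms exists. To remove this promise, stop the algorithm at its time bound and check its output. The identity (1) is tested at a random point, and reality and positivity are tested by Sturm sequences.

## 4 Minimal Moment Decomposition

In this section all spaces are real and $k=\lfloor d/2\rfloor$. Given a quadrature rule $\mu$, the moments determine multiplication by $x_i$ on the subspace $\mathcal P_{k-1}$ of $L^2(\mu)$. For a minimal rule, this subspace is almost everything.

**Proposition 4.1.** *If $Z$ supports a minimal quadrature rule and $|Z|\le m$, then*
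$$|Z|-h_Z(k-1)=O(\rho^8).$$

*Proof.* We use the notation of Section 3.1. If $d<4$ or $k-1<e+t$, then $m\le\rho d=O(\rho^5)$ and we are done. Otherwise we first show that
$$|Z_j|\le e_j(k+1)+1. \tag{4}$$

Assume $Z_j\neq\emptyset$, so that $C_j$ is real and $Z_j\subset C_j(\mathbb R)$. Represent the points in the image of $C_j(\mathbb R)$ by unit vectors. Let $\mathcal K$ be the convex cone generated by evaluation of forms of degree $2k+2$ at these vectors. The generators form a compact set and take the value $1$ on $(x_0^2+\dots+x_N^2)^{k+1}$. So $\mathcal K$ is closed and has a compact base.

The part of our rule supported on $Z_j$ defines an element of $\mathcal K$. Subtract from it the largest multiple of one generator which leaves it in $\mathcal K$. The remainder lies on the relative boundary. It is therefore supported on the zeros of a form which is nonnegative on $C_j(\mathbb R)$ and not identically zero there.

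This form has $e_j(2k+2)$ zeros on $C_j$, and its real zeros have even order. We have thus represented the same element of $\mathcal K$ with at most $e_j(k+1)+1$ points. Points at infinity contribute nothing to moments of degree at most $2k+1$ and can be dropped. Minimality now gives (4).

The cokernel of the evaluation map $L((k-1)H_j)\to\mathbb C^{Z_j}$ has dimension at most
$$\dim L\big(K_{C_j}-(k-1)H_j+Z_j\big),$$
where $K_{C_j}$ is a canonical divisor. By (4) this is at most $2g_j+2e_j$. These numbers sum to at most $4e^2$. Together with Lemma 3.3 we obtain $|Z|-h_Z(k-1)\le6e^2$. ∎

Let $V=\mathcal P_k/\{f:\Lambda(f^2)=0\}$, with scalar product $\langle f,g\rangle=\Lambda(fg)$. Let $V'$ and $V''$ be the images of $\mathcal P_{k-1}$ and $\mathcal P_{d-1-k}$ in $V$. Thus $V''=V'$ for even $d$, and $V''=V$ for odd $d$. For every quadrature rule with support $Z$ we have $V=\mathcal P_k|_Z$. In particular, $\Lambda(x_ifg)$ is well defined on $V''\times V$.

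For $\kappa\ge0$, let $(E_\kappa)$ be the problem of finding commuting self-adjoint operators $M_1,\dots,M_N$ on the orthogonal sum $V\oplus\mathbb R^\kappa$ such that
$$M_iV'\subseteq V,\qquad\langle M_if,g\rangle=\Lambda(x_ifg)\quad(f\in V'',\ g\in V). \tag{5}$$

**Lemma 4.2.** *A quadrature rule with $\dim V+\kappa$ nodes gives a solution of $(E_\kappa)$. A solution of $(E_\kappa)$ gives a quadrature rule with at most $\dim V+\kappa$ nodes.*

*Proof.* For the first claim, take the multiplication operators on $L^2(\mu)$.

Conversely, (5) gives $M_if=x_if$ in $V$ for $f\in\mathcal P_{k-1}$. Hence $f(M)1=f$ for $f\in\mathcal P_k$. Splitting a monomial $G$ of degree at most $2k$ into two factors shows that $\langle G(M)1,1\rangle=\Lambda(G)$. For odd $d$, (5) extends this to degree $2k+1$. The joint spectral measure of the $M_i$ at the vector $1$ is the required rule. ∎

> **Algorithm 1: Minimal quadrature rule**
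>
> **Input:** A black box for $T$ in $N+1$ variables.
>
> **Require:** $\Lambda$ has a quadrature rule with at most $m$ nodes.
>
> 1. **Choose** random $\ell_1,\dots,\ell_m\in\mathcal P_1$. Use the $\ell_a^k$ to span $V$ and the $\ell_a^{k-1}$ to span $V'$.
> 2. **Compute** the scalar product and the right hand sides of (5).
> 3. **Solve** $(E_\kappa)$ for $\kappa=0,1,2,\dots$ until a solution is found.
> 4. **Output** its joint spectral measure at $1$.

*Proof of Theorem 2.1.* Powers $\ell^j$ span $\mathcal P_j$, and $\dim V\le m$. So the sets in Step 1 span with high probability. Every number needed in Step 2 is, up to a multinomial factor, a coefficient of $T$ restricted to the span of four vectors, namely those representing $1,x_i,\ell_a,\ell_{a'}$. Interpolation finds it in polynomial time.

By Lemma 4.2, Step 3 stops exactly when $\dim V+\kappa$ is the minimal number of nodes.

Condition (5) prescribes $M_i$ on $V'$. By self-adjointness, only the compression of $M_i$ to the orthogonal complement of $V'$ is unknown. By Proposition 4.1 this complement has dimension $O(\rho^8)$ for every $\kappa$ that is tried.

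In a rational basis adapted to $V'$, problem $(E_\kappa)$ is therefore a system of rational equations of degree at most two in $\rho^{O(1)}$ unknowns. A basis of their linear span has $\rho^{O(1)}$ members. Fact A solves the system within the stated time, over a real field $K$ of degree $2^{\rho^{O(1)}}$.

By minimality the joint eigenvalues are distinct. So $M=\sum c^iM_i$ has simple spectrum for some integer $1\le c\le Nm^2$. Let $P$ be its characteristic polynomial. Linear algebra gives polynomials $a_i$ and $\lambda$ with $M_i=a_i(M)$ and $\operatorname{tr}(\lambda(M)M^j)=\langle M^j1,1\rangle$ for $j<\deg P$. With $a_0=1$ this is the representation (1). Proposition 3.4 lifts it to the original variables. ∎

## 5 Minimal Tensor Decomposition over $\mathbb C$

The previous approach fails without positivity. The form $X_0^{d-1}X_1$ has rank $d$, while its moment matrices have rank at most two.

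Instead of searching for the components, we search for the curve and for the *divisor classes* of the sets $Z_j$. These are described by a short list of numbers, which we call a hint. Given the right hint, linear algebra finds a minimal decomposition, though not necessarily the one we started from.

### 5.1 Searching over Hints

A *procedure of size $B$* takes a hint $\theta\in\mathbb C^\nu$ and runs for a number of rounds bounded by an absolute constant. In each round it forms matrices with at most $B$ entries in total and brings them to reduced row echelon form. The entries are computed from $\theta$, the input and earlier results by a division-free arithmetic circuit of size and formal degree at most $B$. The circuit may depend on the pivot positions found earlier.

**Lemma 5.1.** *In time $B^{O(\nu)}b^{O(1)}$ one can find, for every sequence of pivot positions that occurs for some hint, one such hint and the results of the corresponding run. They lie in a number field of degree $B^{O(\nu)}$.*

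*Proof.* We use a standard Bézout count, in the manner of [Hei83]. Treat $\theta$ as a vector of indeterminates. Every intermediate entry in Gaussian elimination is a quotient of minors. As there are boundedly many rounds, a run is a path of length at most $D=B^{O(1)}$ in a decision tree. Each node tests whether a polynomial in $\theta$ of degree at most $D$ vanishes. The coefficients have $B^{O(1)}b$ bits.

Attach irreducible varieties to the nodes, starting with $\mathbb C^\nu$ at the root. Suppose that $S$ is attached to a node testing $Q$. If $Q$ vanishes on $S$, pass $S$ to the child "$Q=0$". Otherwise pass $S$ to the child "$Q\ne0$", and pass the components of $S\cap\{Q=0\}$ to the child "$Q=0$". At every node on its path, a hint lies in one of the attached varieties.

Let $n_i(l)$ be the total degree of the attached varieties of codimension $i$ at depth $l$. Bézout's theorem gives
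$$n_i(l+1)\le n_i(l)+Dn_{i-1}(l),$$
so $n_i(l)\le(lD)^i$. Hence only $B^{O(\nu)}$ nodes are reached. Explore the tree, using Fact A to discard unreachable nodes and to find a hint at each leaf. ∎

### 5.2 A Short Description of the Divisor Classes

By Section 3.2, $\Lambda$ has a minimal complex decomposition supported on a set $Z\subset\mathbb C^N$. We use the notation of Section 3.1 and assume for now that $d\ge\max(4,2e+2)$.

Choose $k_j\in\mathbb Z$ with $g_j\le|Z_j|-k_je_j<g_j+e_j$. By Riemann–Roch there is an effective divisor $E_j$ with
$$Z_j\sim D_j:=k_jH_j+E_j,\qquad\deg E_j<g_j+e_j,\qquad|k_j|\le m+e^2.$$

**Lemma 5.2.** *Let $E\in\{0,E_j,-E_j\}$ and $s_0=3e^2+3$.*

*(a) $L(sH_j+E)=0$ for $s<-s_0$, and $L(sH_j+E)=\mathcal P_{s-s_0}\cdot L(s_0H_j+E)$ for $s\ge s_0$.*

*(b) For $|s|\le s_0$, every element of $L(sH_j+E)$ is a quotient of polynomials in $x,y$ of degree $O(e^3)$.*

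*Proof.* (a) The first claim holds because the degree is negative. Let $D=sH_j+E$ with $s\ge s_0$. Then $\deg(D-H_j)>2g_j-2$. The general linear form $x$ has pole divisor $H_j$, so
$$L(D)\cap xL(D)=xL(D-H_j).$$
By Riemann–Roch, $L(D)+xL(D)$ has the same dimension as $L(D+H_j)$, so the two are equal. Now use induction on $s$.

(b) Let $\psi\neq0$ be such an element. Its pole divisor $A$ has degree $O(e^3)$. For $r\ge e_j$, the polynomials in $x,y$ of degree at most $r$ form a space $Q_r$ of functions on $C_j$ of dimension at least $e_jr-e_j^2$. Both $Q_r$ and $\psi Q_r$ lie in $L(rH_j+A)$, whose dimension is at most $e_jr+\deg A+1$. They intersect nontrivially once $e_jr>2e_j^2+\deg A+1$. ∎

The first part of the hint lists:

- the forms $x,y$ and the polynomials $p_j$;
- the coordinate functions $x_i$ on each $C_j$;
- bases of the spaces in Lemma 5.2(b).

All functions are written as quotients of polynomials in $x,y$. This takes $\rho^{O(1)}$ complex numbers.

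Lemma 5.2(a) then supplies spanning sets for all spaces $L(sH_j)$ and $L(sH_j\pm E_j)$. After clearing denominators, a linear relation between functions on $C_j$ says that a polynomial is a multiple of $p_j$. This is a linear condition, so we can do linear algebra in all these spaces.

We will also have to select a reduced divisor from a linear system of possibly large dimension. Two numbers suffice.

**Lemma 5.3.** *Let $F\subseteq L(D_j)$ be a subspace with basis $f_0,\dots,f_r$. Suppose that $Z_j=\operatorname{div}f+D_j$ for some $f\in F$. Then there are $\beta,\gamma\in\mathbb C$ such that, for*
$$f^*=f_0-\gamma\sum_{i=0}^r\beta^if_i,$$
*the divisor $\operatorname{div}f^*+D_j$ is reduced and disjoint from $H_j$.*

*Proof.* Let $A$ be the base divisor of the linear system. Since $A\le Z_j$, it is reduced and disjoint from $H_j$.

At any given point, the elements of $F$ whose divisor exceeds $A$ lie in a proper subspace. The function $f_\beta=\sum\beta^if_i$ avoids this subspace for all but finitely many $\beta$. So we can choose $\beta$ such that $\operatorname{div}f_0+D_j-A$ and $\operatorname{div}f_\beta+D_j-A$ are disjoint. They are then the zero and pole divisors of $\psi=f_0/f_\beta$, and
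$$\operatorname{div}(f_0-\gamma f_\beta)+D_j=A+\psi^{-1}(\gamma).$$
For general $\gamma$, the fibre is reduced and avoids $A$ and $H_j$. It is empty if $\psi$ is constant. ∎

### 5.3 The Algorithm

> **Algorithm 2: Decomposition from a hint**
>
> **Input:** All values of $\Lambda$ on monomials, and a hint. Put $M=m+d$.
>
> 1. **Compute** $J_0=\{G\in\mathcal P_{t+1}:\Lambda(WG\,\mathcal P_t)=0\}$ and $I_s=\mathcal P_{s-t-1}J_0$ for $s=d$ and $s=M$.
> 2. **Solve** for functionals $\varphi_j$ on $L(dH_j)$ with $\Lambda(G)=\sum_j\varphi_j(G|_{C_j})$ for all $G\in I_d$. The hint selects one solution.
> 3. **Compute** $F_j=\{f\in L(D_j):\varphi_j(f\cdot L(dH_j-D_j))=0\}$.
> 4. **Choose** $f_j^*\in F_j$ as in Lemma 5.3, with $\beta_j,\gamma_j$ taken from the hint.
> 5. **Compute** $J=\{G\in I_M:G|_{C_j}\in f_j^*L(MH_j-D_j)\text{ for all }j\}$.
> 6. **Find** the monic $P$ of least degree with $P(\ell)\in J$, where $\ell$ is a linear form from the hint. Find $a_i$ of smaller degree with $x_i-a_i(\ell)\in J$.
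> 7. **Solve** for $\lambda\in\mathbb C[\xi]/(P)$ with $\operatorname{tr}(\lambda a^\alpha)=\Lambda(x^\alpha)$ for all $|\alpha|\le d$.
>
> **Output** $(P,\lambda,a)$ with $a_0=1$, or reject if a step cannot be carried out.

**Proposition 5.4.** *Every output of Algorithm 2 gives a decomposition with at most $\deg P$ terms. Some hint with $\rho^{O(1)}$ complex entries gives an output with $\deg P=|Z|$.*

*Proof.* The first claim follows from Step 7, since a trace is a sum over the roots of $P$. For the second, take the hint of Section 5.2. We choose its remaining entries as the run proceeds.

*Step 1.* We have
$$\Lambda(WGG')=\sum_{z\in Z\setminus\Gamma}\lambda_zW(z)G(z)G'(z).$$
The points of $Z\setminus\Gamma$ are separated in degree $t$. So $J_0$ consists of the elements of $\mathcal P_{t+1}$ which vanish on $Z\setminus\Gamma$.

The same description holds for $I_s$ in $\mathcal P_s$, by induction on $s$. Indeed, let $G=c+\sum x_iG_i$ vanish on $Z\setminus\Gamma$, with $\deg G_i<\deg G$. Choose $r_i\in\mathcal P_t$ agreeing with $G_i$ there. Then
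$$G=\sum x_i(G_i-r_i)+\Big(c+\sum x_ir_i\Big),$$
and the last bracket lies in $J_0$.

*Step 2.* The functionals $\varphi_j(f)=\sum_{z\in Z_j}\lambda_zf(z)$ form a solution. By Lemma 3.3, the solution space has dimension at most $2e^2$. That many entries of the hint select this solution.

*Steps 3 and 4.* If $f\in L(D_j)$ is nonzero and $A=\operatorname{div}f+D_j$, then
$$f\cdot L(sH_j-D_j)=L(sH_j-A)\qquad\text{for all }s. \tag{6}$$
Hence $F_j$ contains a function with $A=Z_j$, and Lemma 5.3 applies. The divisor $Z_j'=\operatorname{div}f_j^*+D_j$ is reduced, avoids $H_j$ and has degree $|Z_j|$. By (6), $\varphi_j$ vanishes on $L(dH_j-Z'_j)$.

*Step 5.* Let $Z'\subset\mathbb C^N$ consist of $Z\setminus\Gamma$ and the images of the $Z_j'$. Then $|Z'|\le|Z|$. By (6), $J$ is the space of elements of $\mathcal P_M$ vanishing on $Z'$.

If $G\in J\cap\mathcal P_d$, then $G\in I_d$ and $G|_{C_j}\in L(dH_j-Z_j')$ for all $j$. Thus $\Lambda(G)=0$. It follows that $\Lambda$ is a linear combination of evaluations at $Z'$. Minimality gives $|Z'|=|Z|$.

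*Steps 6 and 7.* Take $\ell$ injective on $Z'$. Then $P=\prod_{z\in Z'}(\xi-\ell(z))$. The $a_i$ interpolate the coordinates, and $\lambda$ interpolates the weights. ∎

*Proof of Theorem 2.2.* Apply Section 3.2 and interpolate the projected tensor in time $d^{O(\rho)}(nb)^{O(1)}$.

The discrete data of a hint are $q$, the $k_j$, and the degrees and lengths of the lists. As $m\le\rho d$, there are $d^{\rho^{O(1)}}$ choices. For each choice, Algorithm 2 is a procedure of size $d^{\rho^{O(1)}}$ with $\nu=\rho^{O(1)}$. Acceptance and $\deg P$ depend only on the pivot positions. Lemma 5.1 therefore finds an output of least degree, which is minimal by Proposition 5.4.

This covers all $d$ above a threshold of order $\rho^4$. Below the threshold we have $m=O(\rho^5)$. The entire decomposition then has $\rho^{O(1)}$ unknowns, and Fact A applies directly.

In both cases Proposition 3.4 lifts the result. ∎

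## 6 Lower Bounds

### 6.1 Complex Weights

Here the difficulty lies in the choice of the curve. In the following example it is a union of lines, and any orthogonal basis can provide their directions.

**Proposition 6.1.** *Let $v_1,\dots,v_s\in\mathbb R^N$ be nonzero and pairwise non-parallel, with $s\ge1$. Let $\omega$ be the largest number of them that are pairwise orthogonal. For $d\ge N+2s+3$,*
$$\operatorname{rk}\Big(X_0^{d-2}(X_1^2+\dots+X_N^2)+\sum_{j=1}^s\langle(0,v_j),X\rangle^d\Big)=N(d-1)+s-2\omega .$$

*Proof.* Write $Q=X_1^2+\dots+X_N^2$ and $T_0=X_0^{d-2}Q$.

*Upper bound.* For a linear form $\ell$ and $c\in\mathbb C$,
$$\frac1{d-2}\sum_{\zeta^{d-2}=1}(\zeta cX_0+\ell)^d=\ell^d+\binom d2c^{d-2}X_0^{d-2}\ell^2 .$$
Extend $\omega$ orthogonal vectors $v_j$ to an orthogonal basis, and write $Q$ as a combination of the corresponding squares. Each of these $\omega$ squares, together with its $d$-th power, costs $d-2$ terms. Each other square costs $d-1$ terms, and $s-\omega$ powers remain. The total is $N(d-1)+s-2\omega$.

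*Lower bound.* Let $Z$ support a minimal decomposition. Subtracting the $s$ powers gives a decomposition of $T_0$. Let $Y$ be its support without the point $O=(1:0:\dots:0)$. Then $|Y|\le N(d-1)+2s$. We show that $Y$ lies on $N$ lines through $O$.

Let $\mathfrak m=(x_1,\dots,x_N)\subset\mathbb C[x_0,\dots,x_N]$. Scale the vectors of $Y$ so that some linear form $y\in\mathfrak m$ equals $1$ on them.

A form $G$ of degree $j\le d-2$ which vanishes on $Y$ lies in $\mathfrak m^2$. Indeed, $GG'$ pairs to zero with $T_0$ for every $G'\in\mathfrak m_{d-j}$. Taking $G'=x_0^{d-j-2}x_1^2$ and $G'=x_0^{d-j-1}x_i$ shows that $x_0^j$ and $x_0^{j-1}x_i$ do not occur in $G$.

Put $U_j=\mathfrak m_j|_Y$. For $1\le j\le d-3$ we obtain
$$\dim U_j=h_Y(j)-1,\qquad\dim\mathfrak m_1U_j=h_Y(j+1)-N-1 .$$
As $U_j=yU_j\subseteq\mathfrak m_1U_j$, it follows that $h_Y(j+1)-h_Y(j)\ge N$. Also $h_Y(1)=N+1$. If the inequality were always strict, we would have
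$$|Y|\ge(N+1)(d-2)>N(d-1)+2s.$$
So equality holds for some $j$, and then $\mathfrak m_1U_j=U_j$.

The functions $x_1,\dots,x_N$ distinguish the lines through $O$. Hence $U_j$ is the direct sum of its restrictions to these lines, and so is $U_{j+1}$. On a line with $r$ points of $Y$, the restriction of $U_j$ has dimension $\min(r,j)$. Therefore exactly $N$ lines contain more than $j$ points.

A point on any other line would be separated by some $G\in\mathfrak m_j$. But $Gy^{d-j}\in\mathfrak m^3$ pairs to zero with $T_0$, so that point would have weight zero. Thus $Y$ lies on $N$ lines. Their directions $u_1,\dots,u_N$ are linearly independent, since $h_Y(1)=N+1$.

Compare the coefficients of $X_0^a$ in the decomposition of $T_0$. For $a\le d-3$, we see that the weights on each line annihilate $1,x_0,\dots,x_0^{d-3}$. So each line contains at least $d-1$ points of $Y$. For $a=d-2$ we get $Q=\sum c_i\langle u_i,X\rangle^2$, so the $u_i$ are pairwise orthogonal.

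Let $\omega'\le\omega$ be the number of points $(0,v_j)$ on these lines. The other $s-\omega'$ such points belong to $Z$, and so do all but at most $\omega'$ points of $Y$. Hence $|Z|\ge N(d-1)+s-2\omega'$. ∎

*Proof of Theorem 2.3 for $\operatorname{rk}$.* We reduce from $k$-Clique with $k\ge3$. Label the vertices by positive integers. Take one copy $\mathbb R^2_{ij}$ of the plane for every ordered pair $i\ne j$ in $\{1,\dots,k\}$. Their orthogonal sum has dimension $N=2k(k-1)$. We use the following vectors:

- for each $i$ and each vertex $a$, the vector $\sum_{j\ne i}(1,a)_{ij}$;
- for each $i<j$ and each ordered pair $(a,a')$ of adjacent vertices, the vector $(a,-1)_{ij}+(a',-1)_{ji}$.

They are pairwise non-parallel. Two vectors with the same index $i$, or with the same pair $i<j$, have positive scalar product. A vertex vector for $i$ is orthogonal to an edge vector involving $i$ exactly when they assign the same vertex to $i$. All other pairs are orthogonal.

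So $\omega\le k+\binom k2$, with equality exactly when there is a $k$-clique. Apply Proposition 6.1 with
$$m=N(d-1)+s-2k-2\binom k2\le(N+1)d.$$
Then $\rho=O(k^2)$, and $d$ and $b$ can be taken polynomial in the size of the graph.

Clique is W[1]-hard, and under ETH it has no algorithm with running time $f(k)\cdot\mathrm{size}^{o(k)}$ [CHKX06]. This proves (b). Taking also $d\ge(N+1)^{1/\varepsilon}$ proves the NP-hardness in (a). ∎

### 6.2 Positive Weights

*Proof of Theorem 2.3 for $\operatorname{rk}_+$.* It is NP-complete to decide whether the edges of a graph can be partitioned into triangles [Hol81]. Let the graph have vertices $1,\dots,n$ and $3r$ edges. List its triangles as $1,\dots,s$, and let $\ell_i$ be the sum of the three variables of the $i$-th triangle. Put
$$Q=\sum_{\text{edges }uv}\Big(2X_uX_v+\tfrac12X_u^2+\tfrac12X_v^2\Big).$$
The three edges of the $i$-th triangle contribute exactly $\ell_i^2$ to $Q$.

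Let $d=2k$ with $k\ge s+3$. Let $\mu$ and $\mu'$ be the Gauss–Chebyshev probability measures with $k-1$ and $k$ nodes. They are symmetric, have rational moments and agree up to degree $d-3$. Let $\alpha$ and $\beta$ be the moments of $\mu'-\mu$ of degrees $d-2$ and $d$. Then $\alpha\ne0$, as one sees by integrating the square of the node polynomial of $\mu$. Define
$$T=\sum_{i=1}^s\int(xX_0+\ell_i)^d\,d\mu(x)+\alpha\binom d2X_0^{d-2}Q+r\beta X_0^d,\qquad m=s(k-1)+r .$$
Given a partition into triangles, use $\mu'$ for its $r$ triangles and $\mu$ for the others. This is a positive decomposition of $T$ with $m$ terms.

Conversely, take a positive decomposition with at most $m$ terms. Let $G$ be a real form of degree $k$ in $x_1,\dots,x_n$ which vanishes at the coefficient vectors of all $\ell_i$. Then $G^2$ pairs to zero with $T$, so $G$ vanishes at every component. As $k\ge s$, these forms cut out exactly the multiples of those vectors. The decomposition therefore reads
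$$T=\sum_i\int(xX_0+\ell_i)^d\,d\mu_i(x)+cX_0^d .$$

For $j\ge3$ the powers $\ell_i^j$ are linearly independent, since each contains a monomial involving all three of its variables. Thus every $\mu_i$ agrees with $\mu$ up to degree $2k-3$. By the Vandermonde determinant, either $\mu_i=\mu$ or $\mu_i$ has at least $k$ atoms.

The second case occurs for at most $r$ indices. Comparing coefficients of $X_0^{d-2}$ shows that $\alpha Q$ is a combination of their squares $\ell_i^2$. These at most $r$ triangles cover all $3r$ edges, so they form a partition.

For a sufficiently large $k$, polynomial in the size of the graph, we have $m\le d^{1+\varepsilon}$. Both reductions of this section take polynomial time. Running time $2^{\rho^{o(1)}}(ndb)^{O(1)}$ for either problem would therefore contradict ETH. ∎

## 7 Conclusions and Open Problems

Exact decomposition stays tractable beyond the identifiable range. It takes polynomial time whenever the rank is linear in the order, and quasi-polynomial time for $m\le d\,(\log d)^{O(1)}$. It is NP-hard at $m=d^{1+\varepsilon}$. Positivity of the weights, on which the method of [TB18] rests, improves the dependence on $m/d$ from $d^{\mathrm{poly}(m/d)}$ to $2^{\mathrm{poly}(m/d)}$.

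Several questions remain.

1. We have not optimised the powers of $\rho$. Are running times $2^{O(\rho^2)}\mathrm{poly}$ and $d^{O(\rho^2)}\mathrm{poly}$ possible?
2. Our algorithms need exact input. Is there a version of Theorem 2.1 with small backward error for noisy moments?
3. Can the random projection and the random spanning sets be chosen deterministically at the same cost?
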